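# On the Number of Cuts Needed for Minimizing the Product of Several Convex Quadratic Functions without Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outer approximation method of Kuno, Yajima and Konno for the unconstrained minimization of a product of a fixed number $p$ of positive, strictly convex quadratic functions of $n$ variables. Let $\epsilon$ be the tolerance, and let $K_0$ bound the ratio of the initial upper and lower bounds on the product. For small $\epsilon$, $n\ge C_0\log^2(1/\epsilon)$ and $\epsilon^{-C_0}\le K_0\le e^n$, where $C_0$ depends only on $p$, the worst-case number of cuts is shown to be of exact order
$$\left(\frac{1}{\sqrt\epsilon}\,\min\left\{\log K_0,\ \frac{n}{\log(1/\epsilon)}\right\}\right)^{p-1}.$$
No other choice of valid cuts improves this order. The same order is obtained for the number of weighted-sum subproblems needed to certify the optimal value. The upper bound rests on a volume estimate that is independent of the coefficients. The matching example is built from holomorphic functions outside a lemniscate.

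**Key words.** Global optimization, convex multiplicative function, outer approximation method, worst-case analysis, rational approximation.

## 1. Introduction

This paper asks how much work outer approximation must spend on the problem

$$\left|\begin{array}{ll}\text{minimize}& g_0(x)=\prod_{j=1}^p f_j(x)\\ \text{subject to}& x\in X,\end{array}\right.\tag{1.1}$$

where the $f_j$ are positive convex functions on a convex set $X\subset R^n$. Kuno, Yajima and Konno [9] reduced (1.1) to a concave master problem in $p$ weights and solved it by a cutting plane procedure, Algorithm OAM. They proved finite termination for every tolerance $\epsilon>0$, but gave no bound on the number of cuts. In their experiments with linear and quadratic factors, this number rose steeply with $p$ and changed little with $n$.

With linear constraints, (1.1) is NP-hard even for two affine factors [10]. For fixed $p$ there are approximation schemes based on geometric grids, whose size grows with the logarithm of the range of the factors [5, 7, 11]. Rates of order $\epsilon^{-d/2}$ in $d$ effective dimensions are familiar from polyhedral approximation [6]. Recent versions for vector and d.c. optimization appear in [1, 14], and weighted-sum calls for two objectives are counted in [4]. These results do not determine how hard the master problem can be when the factors are quadratics in a given number of variables. To our knowledge, no matching bounds were known for this question.

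We consider the class $\mathcal Q_n$ of problems in which $X=R^n$ and each $f_j$ is a positive, strictly convex quadratic function. Every subproblem of OAM is then a system of linear equations. Throughout, $p\ge2$ is fixed, $0<\epsilon\le 1/2$, and
$$d=p-1,\qquad \lambda=\log(1/\epsilon).$$
The letters $c,C,C_0,C_1,\epsilon_0$ denote positive constants depending only on $p$; the values of $c$ and $C$ may change from line to line. Let $K$ be the ratio of the initial upper and lower bounds on $g_0$, defined in (2.2).

Our first result is that on $\mathcal Q_n$ the number of cuts of OAM is at most

$$C\left(\frac{n}{\lambda\sqrt\epsilon}\right)^{d}+C\,n^{d}\log\left(2+\frac{\log K}{n}\right).\tag{1.2}$$

The coefficients thus enter only through a doubly logarithmic term that does not involve $\epsilon$.

Our second result is that, for $\epsilon\le\epsilon_0$ and $n\ge C_0\lambda^2$, some problem in $\mathcal Q_n$ with $K\le e^n$ requires $c\,(n/(\lambda\sqrt\epsilon))^d$ cuts, however they are chosen. It also requires that many weighted-sum subproblems. Hence the insensitivity to $n$ observed in [9] fails in the worst case. On the other hand, in this range of parameters no cutting rule beats that of [9] in the worst case by more than a constant factor.

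For $p=2$, the scale $n/\lambda$ is known from rational approximation. By the work of Zolotarev (see also Newman [12]), it is the logarithmic length of the intervals on which rational functions of degree $n$ approximate $\sqrt t$ with relative error $\epsilon$. Theorems 2.4 and 4.1 give a counterpart in several variables for the objective function of the master problem.

Section 2 recalls the master problem and bounds the volume of its nearly optimal set. Section 3 derives (1.2). Section 4 constructs the example and proves the lower bounds.

## 2. The Master Problem with Quadratic Factors

Fix a problem in $\mathcal Q_n$, with optimal value $g^*$. For $\xi\ge0$, $\xi\ne0$, let $x(\xi)$ solve the weighted-sum subproblem
$$h(\xi)=\min_x\sum_{j=1}^p\xi_jf_j(x).$$
The points $x(\xi)$ form a compact set. Replacing $R^n$ by a large box therefore changes nothing below, and meets the boundedness assumption of [9].

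The master problem is

$$\left|\begin{array}{ll}\text{minimize}& h(\xi)\\ \text{subject to}& \xi\in\Xi=\{\xi\ge0\mid \prod_j\xi_j\ge1\}.\end{array}\right.\tag{2.1}$$

Its optimal value is $h^*=p\,(g^*)^{1/p}$ [9, Theorem 2.1]. Let $x^j$ minimize $f_j$, and put

$$\bar g=\min_l g_0(x^l),\qquad \bar\xi_j=\frac{\bar g^{1/p}}{f_j(x^j)},\qquad K=\prod_j\bar\xi_j=\frac{\bar g}{\prod_jf_j(x^j)}.\tag{2.2}$$

The box $\Xi_0=\{\xi\mid\bar\xi/K\le\xi\le\bar\xi\}$ contains an optimal solution of (2.1) [9, Corollary 2.2].

We work in logarithmic coordinates. Exponentials and logarithms of vectors are taken componentwise, and $|\cdot|$ is the Euclidean norm. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_S$ for the indicator vector of $S$. Let $U=\{u\in R^p\mid\sum_ju_j=0\}$, and define
$$\varphi(u)=\log\frac{h(e^u)}{h^*}-\frac1p\sum_ju_j,\qquad u\in R^p.$$
Then $\varphi\ge0$ and $\varphi(u+t\mathbf 1)=\varphi(u)$. With $\xi=e^u$ we have $\nabla\varphi=w-\mathbf 1/p$, where
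$$w_j=\xi_jf_j(x(\xi))/h(\xi)$$
defines a positive probability vector.

For every probability vector $\pi$ and every $a\in R^p$,

$$\log\sum_j\pi_je^{a_j}\le\pi\cdot a+|a|^2/2.\tag{2.3}$$

Indeed, the second derivative of $t\mapsto\log\sum_j\pi_je^{ta_j}$ is a variance of the numbers $a_j$, and so is at most $|a|^2$.

**LEMMA 2.1.** *We have $|\nabla\varphi|^2\le2\varphi$ and $\sqrt{\varphi(u+a)}\le\sqrt{\varphi(u)}+|a|/\sqrt2$.*

*Proof.* Use $x(e^u)$ as a trial point for $h(e^{u+a})$. By (2.3),
$$0\le\varphi(u+a)\le\varphi(u)+\nabla\varphi(u)\cdot a+|a|^2/2.$$
The choice $a=-\nabla\varphi(u)$ gives the first claim. Substituting it back gives the second. □

Write $f_j(x)=(x,1)^tM_j(x,1)$, where $M_j$ is positive definite of order $n+1$. Let $A_j$ be its leading block of order $n$. With $M=\sum_j\xi_jM_j$ and $A=\sum_j\xi_jA_j$, the Schur complement formula gives

$$h(\xi)=\det M/\det A.\tag{2.4}$$

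We measure the complexity of this quotient through the product of the two determinants. For $\xi=e^u$, put
$$\Psi(u)=\log\det M+\log\det A,\qquad H_u(a)=a^t\nabla^2\Psi(u)\,a,\qquad \sigma(u)=\min_SH_u(\mathbf 1_S),$$
where $S$ ranges over the nonempty proper subsets of $\{1,\dots,p\}$.

**LEMMA 2.2.**

(i) $H_u(a)=\sum_{i<j}\nu_{ij}(u)(a_i-a_j)^2$, *where* $\nu_{ij}\ge w_iw_j/2$.

(ii) $H_{u'}(a)\le e^{2|u-u'|}H_u(a)$.

(iii) $\int_U\sigma(u)^d\,du\le Cn^d$.

*Proof.* (i) Stack the matrices $\sqrt{\xi_j}M_j^{1/2}$ into a matrix $B$, so that $B^tB=M$. Let $P$ be the orthogonal projection onto the span of all its columns, and $Q$ the one onto the span of the first $n$ columns. Let $\hat a$ be the block diagonal matrix with blocks $a_jI$. Differentiation gives

$$\frac{d^2}{dt^2}\Big|_{t=0}\log\det(B^te^{t\hat a}B)=\operatorname{tr}(P\hat a^2)-\operatorname{tr}(P\hat aP\hat a)=\sum_{i<j}\|P_{ij}\|_F^2(a_i-a_j)^2.\tag{2.5}$$

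Here $P_{ij}$ are the blocks of $P$, and we used $\operatorname{tr}P_{ii}=\sum_j\|P_{ij}\|_F^2$. The same formula holds for $A$ and $Q$. Thus $\nu_{ij}=\|P_{ij}\|_F^2+\|Q_{ij}\|_F^2$.

By the optimality of $x(\xi)$, the unit vector $v=B(x(\xi),1)/\sqrt{h(\xi)}$ is orthogonal to the first $n$ columns of $B$. Hence $P-Q=vv^t$. The $j$th block of $v$ has squared length $w_j$, so
$$2\nu_{ij}\ge\|P_{ij}-Q_{ij}\|_F^2=w_iw_j.$$

(ii) The quantity (2.5) equals $\|(I-P)\hat aP\|_F^2$. Since $BM^{-1/2}$ has orthonormal columns, this is
$$\min_Y\|(\hat aB-BY)M^{-1/2}\|_F^2=\min_Y\sum_j\xi_j\operatorname{tr}\left[M^{-1}(a_jI-Y)^tM_j(a_jI-Y)\right],$$
where $Y$ ranges over the square matrices of order $n+1$. When $u$ is replaced by $u'$, each $\xi_j$ grows by a factor of at most $e^{|u-u'|}$. So does $M^{-1}$ in the semidefinite order. The same argument applies to $A$.

(iii) The components $\operatorname{tr}P_{jj}+\operatorname{tr}Q_{jj}$ of $\nabla\Psi$ are nonnegative and sum to $2n+1$. By (i), $\Psi|_U$ has a positive definite Hessian. Its gradient therefore maps $U$ injectively into a simplex of volume at most $Cn^d$. Consequently
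$$\int_U\det\nabla^2(\Psi|_U)\,du\le Cn^d.$$
For $a\in U$, some two consecutive entries in the sorted list of its components differ by at least $|a|/p^{3/2}$. Splitting the indices at this gap and using (i), we obtain $H_u(a)\ge\sigma(u)|a|^2/p^3$. The determinant is thus at least $(\sigma/p^3)^d$. □

Bounding the integral of a Hessian determinant by the volume of a Newton polytope, as in (iii), is a standard device; see for example [13].

Let
$$\mathcal A=\{u\in U\mid|\nabla\varphi(u)|\le1/(2p)\}.$$
On $\mathcal A$ we have $w_j\ge1/(2p)$, and hence $\sigma\ge1/(8p^2)$. Choose a maximal subset $Z\subset\mathcal A$ with mutual distances at least 1. The unit balls about its points cover $\mathcal A$, and the open balls of radius $1/2$ are disjoint. Parts (ii) and (iii) of Lemma 2.2 give

$$\sum_{z\in Z}\sigma(z)^d\le Cn^d,\qquad \#Z\le Cn^d.\tag{2.6}$$

The next lemma shows that $\varphi$ can stay nearly constant only where $\sigma$ is large.

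**LEMMA 2.3.** *Let $0<r<1$ and $\varphi(u)\le r$. Let $S$ be a nonempty proper subset of $\{1,\dots,p\}$, and put $s=H_u(\mathbf 1_S)$. Then the measure $\mu$ of*
$$E=\{\tau\in[0,1/16]\mid\varphi(u+\log(1+\tau)\mathbf 1_S)\le r\}$$
*is at most $Cr^{c/(1+s)}$.*

*Proof.* Let $\alpha_1,\dots,\alpha_{n+1}$ be the eigenvalues of $\sum_{j\in S}\xi_jM_j$ relative to $M$. Let $\beta_1,\dots,\beta_n$ be those of $\sum_{j\in S}\xi_jA_j$ relative to $A$. They lie in $[0,1]$ and interlace, by the Courant–Fischer theorem. Hence
$$\chi(y)=\#\{i\mid\alpha_i>y\}-\#\{i\mid\beta_i>y\}$$
takes only the values 0 and 1. (It is a spectral shift function in the sense of Krein.) Put $\theta=\#S/p$, so that $1/p\le|\chi-\theta|\le1$.

Multiplying the weights in $S$ by $1+\tau$ multiplies $\det M$ by $\prod_i(1+\tau\alpha_i)$ and $\det A$ by $\prod_i(1+\tau\beta_i)$. It follows that
$$s=\sum_i\alpha_i(1-\alpha_i)+\sum_i\beta_i(1-\beta_i).$$
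By (2.4), it also follows that

$$\varphi(u+\log(1+\tau)\mathbf 1_S)-\varphi(u)=\tau\int_0^1\frac{\chi(y)-\theta}{1+\tau y}\,dy.\tag{2.7}$$

At most $6s$ of the eigenvalues lie in $[1/4,3/4]$. So $\chi$ is constant on an open interval $J\subset[1/4,3/4]$ of length $\ell=1/(12(1+s))$. Let $y_0$ be its midpoint. Let $k$ be the least odd integer with $k\ge20p/\ell$, and put $m=4k$. With the Chebyshev polynomial $T_k$, define the polynomial
$$W(y)=\left(\frac{T_k(y-y_0)}{k(y-y_0)}\right)^2.$$
Since $|T_k(t)|=|\sin(k\arcsin t)|$ on $[-1,1]$, we have $W\ge2/5$ for $|y-y_0|\le1/k$. Also $W(y)\le k^{-2}(y-y_0)^{-2}$ on $[0,1]$. Therefore

$$\int_JW\ge\frac4{5k},\qquad\int_{[0,1]\setminus J}W\le\frac4{k^2\ell}\le\frac1{5pk}.\tag{2.8}$$

Assume $\mu>0$. As $E$ is compact and contains 0, it contains points $0=\tau_0<\tau_1<\dots<\tau_m$ with gaps at least $\mu/m$. Let $D(y)=\prod_{i=1}^m(1+\tau_iy)$, and let $D_0$ consist of its terms of degree at most $2k$. On $[0,1]$ we have $D\ge1$ and
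$$0\le D-D_0\le2^{4k}16^{-2k}\le1/2.$$
Thus $1/2\le D_0/D\le1$. Put $q=WD_0$. By (2.8),

$$\left|\int_0^1(\chi-\theta)\frac qD\,dy\right|\ge\frac1{2p}\cdot\frac4{5k}-\frac1{5pk}=\frac1{5pk}.\tag{2.9}$$

The degree of $q$ is less than $m$, so
$$\frac{q(y)}{D(y)}=\sum_{i=1}^m\frac{\gamma_i}{1+\tau_iy},\qquad\gamma_i=\frac{\tau_i^{m-1}q(-1/\tau_i)}{\prod_{1\le l\le m,\ l\ne i}(\tau_i-\tau_l)}.$$
The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Those of $q$ therefore sum to at most $36^k2^m\le C^m$, which bounds the numerator of each $\gamma_i$. The left side of (2.7) has modulus at most $r$ at each $\tau_i$. Hence the left side of (2.9) is at most
$$r\sum_{i=1}^m\frac{|\gamma_i|}{\tau_i}\le rC^m\left(\frac m\mu\right)^m\sum_{i=1}^m\frac1{i!\,(m-i)!}\le r\left(\frac{2eC}{\mu}\right)^m.$$
Comparison with (2.9) gives $\mu\le Cr^{1/m}$. Finally, $m\le C(1+s)$. □

**THEOREM 2.4.** *For every problem in $\mathcal Q_n$ and $0<r\le r_0=1/(8p^2)$,*
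$$\operatorname{vol}\{u\in U\mid\varphi(u)\le r\}\le C\left(\frac n{\log(1/r)}\right)^d.$$

*Proof.* By Lemma 2.1 the set lies in $\mathcal A$. Let $E_z$ be its part in the closed unit ball about $z\in Z$, and choose $S$ attaining $\sigma(z)$. Throughout this ball, $1+H_u(\mathbf 1_S)\le C\sigma(z)$, by Lemma 2.2(ii) and $\sigma(z)\ge1/(8p^2)$.

Consider a line in $U$ with direction vector $\mathbf 1_S-(\#S/p)\mathbf 1$. Its intersection with $E_z$ is covered by at most $C$ parameter intervals of length $\log(17/16)$, each starting at a point of $E_z$. Lemma 2.3 applies to each interval, because $\varphi$ is constant along $\mathbf 1$. By Fubini's theorem,
$$\operatorname{vol}E_z\le Cr^{c/\sigma(z)}\le C\left(\frac{\sigma(z)}{\log(1/r)}\right)^d.$$
Now sum over $Z$ and use (2.6). □

## 3. Upper Bounds for the Outer Approximation Algorithm

In our notation, the algorithm of [9] reads as follows.

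**ALGORITHM OAM**

*Step 0.* Start from the box $\Xi_0$, with $k=0$.

*Step 1.* Find a vertex $\xi^k$ of $\Xi_k$ minimizing $h$ over $\Xi_k$. Write $\xi^k=e^{-r_k}e^{u^k}$ with $u^k\in U$.

*Step 2.* Stop if $\prod_j\xi_j^k\ge1-\epsilon$. Otherwise add the cut $e^{-u^k}\cdot\xi\ge p$ to obtain $\Xi_{k+1}$, increase $k$, and go to Step 1. □

Let $N_{\rm OAM}$ be the number of cuts generated. All our bounds hold for every way of breaking ties. We compare $N_{\rm OAM}$ with two quantities that do not depend on any algorithm.

The first, $N_{\rm cut}$, is the least number of closed halfspaces containing $\Xi$ whose intersection $\Xi'$ with $\Xi_0$ satisfies

$$\min_{\Xi'}h\ge(1-\epsilon)^{1/p}h^*.\tag{3.1}$$

When OAM stops, $h(\xi^k)\ge e^{-r_k}h^*\ge(1-\epsilon)^{1/p}h^*$. Thus $N_{\rm cut}\le N_{\rm OAM}$.

The second, $N_{\rm sub}$, is the least number of nonzero weights $\xi^i\ge0$ such that

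$$y\ge0,\quad\xi^i\cdot y\ge h(\xi^i)\ \text{ for all } i\qquad\Longrightarrow\qquad\prod_jy_j\ge(1-\epsilon)g^*.\tag{3.2}$$

Each solved subproblem yields one such inequality for the outcomes $y=(f_j(x))_j$. A method whose lower bound on $g^*$ follows from these inequalities must solve at least $N_{\rm sub}$ subproblems.

Put $\Lambda(a)=\log\big(\frac1p\sum_je^{a_j}\big)$. By (2.3) and the bound $\Lambda(a)\le\max_ja_j$,

$$\Lambda(a)\le\min\{|a|^2/2,\ |a|\},\qquad a\in U.\tag{3.3}$$

The following count proceeds by levels of near-optimality, as is usual in Lipschitz optimization; see [2, 8].

**LEMMA 3.1.** *Let $u^1,\dots,u^N\in U$ have mutual distances at most $\Delta=\sqrt p\,\log K$. Suppose that numbers $r_i\ge\max\{\varphi(u^i),\epsilon/p\}$ satisfy*
$$\max\{\Lambda(u^i-u^l),\Lambda(u^l-u^i)\}\ge\min\{r_i,r_l\},\qquad i\ne l.$$
*Then*

$$N\le C\min\left\{\left(1+\frac{\log K}{\sqrt\epsilon}\right)^d,\ \left(\frac n{\lambda\sqrt\epsilon}\right)^d+n^d\log\left(2+\frac{\log K}n\right)\right\}.\tag{3.4}$$

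*Proof.* By (3.3), the mutual distances are at least $\sqrt{2\epsilon/p}$. Comparing volumes gives the first bound.

For the second, let $R$ range over the integer powers of 2, and let $N_R$ count the indices with $R/2<r_i\le R$. By (3.3), the corresponding points have mutual distances at least $\max\{\sqrt R,R/2\}$.

Suppose $R\le1/(16p^2)$. The open balls of radius $\sqrt R/2$ about these points are disjoint. By Lemma 2.1 they lie in $\{\varphi\le2R\}$. Theorem 2.4 gives
$$N_R\le C\left(\frac n{\sqrt R\,\log(1/(2R))}\right)^d.$$
Here $1/(2R)\ge32$, so halving $R$ multiplies the right side by at least $(5\sqrt2/6)^d>1$. Only values $R\ge\epsilon/p$ occur. These classes therefore contribute at most $C(n/(\lambda\sqrt\epsilon))^d$.

Suppose $R>1/(16p^2)$. For a point $u^i$ of the class, let $v$ minimize $\varphi(v)+|v-u^i|/(2p)$ over $U$, as in Ekeland's principle. Then $v\in\mathcal A$ and $|v-u^i|\le2pR$. So $u^i$ is within $2pR+1\le CR$ of $Z$. The points of the class are $R/2$ apart, and hence $N_R\le C\,\#Z\le Cn^d$.

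We also have $N_R\le C(\Delta/R)^d$ when $R\le2\Delta$. The classes with $R>2\Delta$ contain at most one point altogether.

There are at most $C\log(2+\Delta/n)$ classes with $1/(16p^2)<R\le1+\Delta/n$, each of size at most $Cn^d$. The larger values of $R$ contribute at most $Cn^d$, by summing a geometric series. □

**THEOREM 3.2.** *For every problem in $\mathcal Q_n$ and $0<\epsilon\le1/2$, each of $N_{\rm OAM}$, $N_{\rm cut}$ and $N_{\rm sub}$ satisfies the bound* (3.4).

*Proof.* Consider the iterations of OAM that generate a cut. In each of them $r_k>\epsilon/p$. Since $\Xi_k$ contains an optimal solution of (2.1), $h(\xi^k)\le h^*$, that is, $\varphi(u^k)\le r_k$. For $l>k$ the point $\xi^l$ satisfies the $k$th cut, that is, $\Lambda(u^l-u^k)\ge r_l$. Finally, the $u^k$ are orthogonal projections of points in a cube of side $\log K$. Lemma 3.1 therefore bounds $N_{\rm OAM}$, and with it $N_{\rm cut}$.

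For $N_{\rm sub}$ we use a covering procedure of the type of Piyavskii [15] and Breiman and Cutler [3]. First solve the $p$ subproblems with unit weights. Let $U_0=\{u\in U\mid e^u\in\Xi_0\}$ and choose $u^1\in U_0$. Given $u^1,\dots,u^k$, let $u^{k+1}$ minimize
$$\psi_k(u)=\max_{i\le k}\left[\log h(e^{u^i})-\Lambda(u^i-u)\right]$$
over $U_0$. Stop, without solving the subproblem at $u^{k+1}$, if

$$\psi_k(u^{k+1})\ge\min_{i\le k}\log h(e^{u^i})-\epsilon/p.\tag{3.5}$$

Consider any $y$ with $y_j\ge f_j(x^j)$ for all $j$ and $\prod_jy_j\le\bar g$. Write $y=(t/p)e^{-u}$, where $u\in U$ and $t=p(\prod_jy_j)^{1/p}$. Then $e^u\le\bar\xi$. Since $\prod_je^{u_j}=1$, this implies $u\in U_0$. Moreover, $y$ satisfies $e^{u^i}\cdot y\ge h(e^{u^i})$ for all $i\le k$ if and only if $\psi_k(u)\le\log t$.

Taking for $y$ an optimal outcome shows that $\psi_k(u^{k+1})\le\log h^*$. If (3.5) fails, then for every $i\le k$,
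$$\Lambda(u^i-u^{k+1})\ge\log h(e^{u^i})-\psi_k(u^{k+1})\ge\max\{\varphi(u^i),\epsilon/p\}.$$
So Lemma 3.1 bounds the number of steps.

When (3.5) holds, every $y$ as above that satisfies all the inequalities has $\log t\ge\log h^*-\epsilon/p$. Thus $\prod_jy_j\ge e^{-\epsilon}g^*\ge(1-\epsilon)g^*$. Vectors with $\prod_jy_j>\bar g$ satisfy this conclusion as well, which proves (3.2). □

## 4. A Worst-Case Example

We now construct a problem whose master problem is nearly flat on as large a set as Theorem 2.4 allows.

**THEOREM 4.1.** *There is a constant $C_0$ with the following property. Let $0<\epsilon\le1/2$, $L\ge\lambda$ and $n\ge C_0L\lambda$. Then some problem in $\mathcal Q_n$ has $\log K\le C_0L$ and satisfies:*

(a) $\prod_jf_j(x)\ge1$ *for all* $x\in R^n$;

(b) *for each $b\in U$ with $|b|\le L$, some $x$ has $f_j(x)\le e^{b_j+\epsilon}$ for all $j$.*

The idea comes from Szegő's theorem, which expresses a geometric mean as the minimum of a weighted quadratic functional, and from Widom's work on domains with several boundary curves [16]. We choose $p$ curves that almost meet at one point, and then pass to a subspace of small dimension.

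Put $\eta=(\epsilon/C_1)^{2p}$, where $C_1\ge1$ is fixed below, and let $s=1-\eta$. Consider the domain
$$\Omega=\{z\in\mathbb C\mid|z^p-1|>s\}\cup\{\infty\}.$$
It is bounded by $p$ disjoint analytic Jordan curves $\Gamma_j$. Using the principal root, define
$$z_j(\zeta)=e^{2\pi ij/p}(1-s/\zeta)^{1/p},\qquad\zeta\notin[0,s].$$
The function $z_j$ maps the unit circle $\mathbb T$ onto $\Gamma_j$, and maps the slit unit disc into $\Omega$. The point $q_j=z_j(1/s)$ lies inside $\Gamma_j$, and

$$\prod_{l=1}^p(z_j(\zeta)-q_l)=z_j(\zeta)^p-(1-s^2)=s(s\zeta-1)/\zeta.\tag{4.1}$$

Let $\mathcal O$ be the space of functions holomorphic in $\Omega$ and continuous on its closure. For $F\in\mathcal O$ put $F_j=F\circ z_j$. Let $\|F_j\|$ be the norm in $L^2(\mathbb T,dm)$, where $dm$ is normalized arc length.

The numbers $z_j(\zeta)$ are the $p$ solutions of $z^p=1-s/\zeta$. Hence $\sum_jF_j$ and $\prod_jF_j$ extend holomorphically to the unit disc, the singularities at $0$ and $s$ being removable. Their values at $0$ are $pF(\infty)$ and $F(\infty)^p$. The mean value property, Jensen's inequality and the subharmonicity of $\log|\prod_jF_j|$ give

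$$\int\sum_jF_j\,dm=pF(\infty),\qquad\prod_j\|F_j\|^2\ge\exp\int\log\prod_j|F_j|^2\,dm\ge|F(\infty)|^{2p}.\tag{4.2}$$

Let $\Omega'=\mathbb C\setminus([0,s]\cup[1/s,\infty))$. For $\zeta_0\in\mathbb T$, let $\rho(\zeta_0)$ be its distance from the complement of $\Omega'$. Then

$$\max\{\eta,|t|/\pi\}\le\rho(e^{it})\le1,\qquad|t|\le\pi.\tag{4.3}$$

**LEMMA 4.2.** *Let $C_1$ be sufficiently large and $L\ge\lambda$. For each $b\in U$ with $|b|\le L$ there is $F\in\mathcal O$ such that:*

(i) $F(\infty)=1$ *and* $\|F_j\|^2\le e^{b_j+\epsilon/2}$ *for all* $j$;

(ii) *for each $\zeta_0\in\mathbb T$, every $F_j$ extends holomorphically to the disc $|\zeta-\zeta_0|\le\rho(\zeta_0)/2$, with modulus at most $e^{CL}$ there.*

*Proof.* Let $\vartheta$ be the harmonic function in $\Omega$ with boundary value $b_j/2$ on $\Gamma_j$. The sum $\sum_j\vartheta\circ z_j$ extends to a harmonic function in the unit disc that vanishes on $\mathbb T$. Thus $\vartheta(\infty)=0$.

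Let $2\pi\beta_l$ be the period of the conjugate differential of $\vartheta$ around $\Gamma_l$. Since $\vartheta$ is harmonic at infinity, $\sum_l\beta_l=0$. Removing the periods, we obtain
$$\vartheta(z)=\operatorname{Re}G(z)+\sum_l\beta_l\log|z-q_l|,$$
with $G$ holomorphic in $\Omega$ and $G(\infty)=0$. By reflection across the analytic boundary, $G\in\mathcal O$.

Rounding the partial sums of the $\beta_l$ gives integers $k_l$ with $\sum_lk_l=0$ and $|k_l-\beta_l|\le1$. Put $\gamma_l=k_l-\beta_l$ and
$$F(z)=e^{G(z)}\prod_l(z-q_l)^{k_l}.$$
Then $F\in\mathcal O$ and $F(\infty)=1$. Moreover,

$$|F(z)|=e^{\vartheta(z)}\prod_l|z-q_l|^{\gamma_l},\qquad\sum_l\gamma_l=0,\quad|\gamma_l|\le1.\tag{4.4}$$

(i) Let $z=z_j(\zeta)$ with $\zeta\in\mathbb T$. By (4.4),
$$|F(z)|^2=e^{b_j}\prod_l|1-q_l/z|^{2\gamma_l}.$$
We have $|z|^p=|\zeta-s|\ge\eta$ and $|q_l|^p\le2\eta$, so $|1-q_l/z|\le3$. Since $|s\zeta-1|=|\zeta-s|$ on $\mathbb T$, (4.1) gives $\prod_l|1-q_l/z|=s\ge1/2$. Thus each $|1-q_l/z|$ lies in $[3^{-d}/2,\,3]$, and $|F(z)|^2\le Ce^{b_j}$.

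Where $|\zeta-s|\ge\sqrt\eta$, we have $|q_l/z|\le2\eta^{1/(2p)}$. There $|F(z)|^2\le e^{b_j}(1+C\eta^{1/(2p)})$. The rest of $\mathbb T$ has measure at most $C\sqrt\eta$. Therefore
$$\|F_j\|^2\le e^{b_j}(1+C\epsilon/C_1),$$
with $C$ independent of $C_1$. We fix $C_1\ge2C$. From now on, $\log(1/\eta)\le C\lambda$.

(ii) The set $\Omega'$ is symmetric with respect to $\mathbb T$. The function $\vartheta\circ z_j$ is constant on $\mathbb T$, and $|\vartheta|\le L/2$. By Schwarz reflection it extends harmonically to $\Omega'$, with modulus at most $3L/2$. By (4.1), no $z_j-q_l$ vanishes in $\Omega'$. So (4.4) extends $\log|F_j|$ harmonically to $\Omega'$. It follows that $F_j$ extends holomorphically to the disc $|\zeta-\zeta_0|<\rho(\zeta_0)$.

On the disc of half that radius, $1/2\le|\zeta|\le3/2$ and $|\zeta-1/s|\ge\eta/2$. There $|z_j-q_l|\le3$, and (4.1) then gives $|z_j-q_l|\ge c\eta$. Hence $|F_j|\le e^{3L/2}(C/\eta)^p\le e^{CL}$. □

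*Proof of Theorem 4.1.* Identify $F\in\mathcal O$ with $(F_1,\dots,F_p)$ in the Hilbert space $\mathcal H=L^2(\mathbb T)^p$, where $\|F\|^2=\sum_j\|F_j\|^2$. Let $\mathcal H_0$ be the closure of $\{F\in\mathcal O\mid F(\infty)=0\}$. This subspace has infinite dimension. By (4.2), it is orthogonal to the constant function 1, and

$$\prod_j\|F_j\|^2\ge1,\qquad\|F\|^2\ge p\qquad\text{for all }F\in1+\mathcal H_0.\tag{4.5}$$

Put $\delta=c_1e^{-3L}$, where $c_1\le1/p$ is a small positive constant depending only on $p$.

By (4.3), a geometric subdivision towards $\zeta=1$ splits $\mathbb T$ into at most $C\log(1/\eta)\le C\lambda$ arcs, each within distance $\rho(\zeta_0)/4$ of one of its points $\zeta_0$. Let $F$ be any function from Lemma 4.2. On such an arc, the first $k$ terms of the Taylor series of $F_j$ at $\zeta_0$ have error at most $2^{1-k}e^{CL}$. A suitable $k\le CL$, independent of $b$, makes this at most $\delta/\sqrt p$.

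Thus all these functions $F$ lie within distance $\delta$ of a single space $\mathcal P\subset\mathcal H$ of piecewise polynomials. This space contains 1 and has real dimension at most $CL\lambda$.

Take $C_0$ large enough that this dimension is at most $n$. Choose a real subspace $V\subset\mathcal H_0$ of dimension $n$ containing the orthogonal projection of $\mathcal P$ onto $\mathcal H_0$. Identify $R^n$ with the affine space $1+V$, and define

$$f_j(F)=\|F_j\|^2+\delta\|F\|^2,\qquad j=1,\dots,p.\tag{4.6}$$

These are positive, strictly convex quadratic functions, and (4.5) gives (a).

For (b), take $F$ from Lemma 4.2 and $\Phi\in\mathcal P$ with $\|F-\Phi\|\le\delta$. Let $\tilde F-1$ be the projection of $\Phi-1$ onto $\mathcal H_0$. Then $\tilde F\in1+V$. Since $F-1\in\mathcal H_0$, we have $\|\tilde F-F\|\le\delta$. As $\|F\|^2\le Ce^L$,
$$f_j(\tilde F)\le e^{b_j+\epsilon/2}+C\delta e^L,$$
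with $C$ independent of $c_1$. Because $\epsilon e^{b_j}\ge e^{-2L}$, the last term is at most $\epsilon e^{b_j}/2$ when $c_1$ is small. This proves (b).

Finally, $f_j\ge\delta$ everywhere, and $f_1(1)=1+\delta p\le2$. The minimizer of $f_1$ therefore has $\|F\|^2\le2/\delta$, so every $f_j$ is at most $4/\delta$ there. Hence $K\le(4/\delta^2)^p\le e^{C_0L}$ for large $C_0$. □

For this problem, (a) and (b) give

$$g^*\ge1,\qquad h^*\ge p,\qquad h(\xi)\le e^\epsilon\,\xi\cdot e^b\quad\text{for all }b\in U\text{ with }|b|\le L.\tag{4.7}$$

In particular, $\varphi\le\epsilon$ on the ball of radius $L$ in $U$. Theorem 2.4 is therefore sharp whenever $n\ge C_0\log^2(1/r)$.

**THEOREM 4.3.** *If $\epsilon\le\epsilon_0$, the problem of Theorem 4.1 satisfies*
$$N_{\rm cut}\ge c\,(L/\sqrt\epsilon)^d,\qquad N_{\rm sub}\ge c\,(L/\sqrt\epsilon)^d.$$

*Proof.* We take $\epsilon_0\le e^{-8}$, so that $L\ge8$. Let $\mathcal B=\{b\in U\mid|b|\le L/4\}$. In both cases we cover $\mathcal B$ by balls of radius $C\sqrt\epsilon$, at most one for each halfspace or weight. The bounds then follow by comparing volumes.

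Consider first halfspaces satisfying (3.1). By (b), $f_j(x^j)\le e^{-L/2+\epsilon}$, and so $\bar\xi_j\ge e^{L/2-\epsilon}$ for all $j$. Hence $\Xi_0$ contains every $\xi$ with $\max_j|\log\xi_j|\le L/2-\epsilon$. In particular, it contains $\xi=e^{-3\epsilon}e^{-b}$ for each $b\in\mathcal B$. By (4.7),
$$h(\xi)\le pe^{-2\epsilon}<(1-\epsilon)^{1/p}h^*.$$
One of the halfspaces, say $\{\xi'\mid\gamma\cdot\xi'\ge\beta\}$, must therefore exclude $\xi$.

Since this halfspace contains $\Xi$, we have $\gamma\ge0$ and $\beta\le p(\prod_j\gamma_j)^{1/p}$. Since it excludes a positive vector, $\beta>0$. After scaling, $\gamma=e^{b'}$ with $b'\in U$, and $\beta\le p$. The exclusion of $\xi$ now gives $\Lambda(b'-b)<3\epsilon$. The restriction of $\Lambda$ to $U$ is convex and has a nondegenerate minimum, equal to 0, at the origin. Thus $|b-b'|\le C\sqrt\epsilon$.

Consider next weights satisfying (3.2). For $b\in\mathcal B$, the vector $y=e^{-2\epsilon}e^b$ has product $e^{-2p\epsilon}<(1-\epsilon)g^*$. So one of the weights $\xi$ has $\xi\cdot y<h(\xi)$. Put
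$$\pi_j=\frac{\xi_je^{b_j}}{\xi\cdot e^b},\qquad a=\frac{\mathbf 1}p-\pi.$$
Then $a\in U$, $|a|\le1$ and $\pi\cdot a=-|a|^2$. Applying (4.7) at $b+a$, and then (2.3), we obtain
$$-3\epsilon<\log\sum_j\pi_je^{a_j}\le-|a|^2/2.$$
Thus $|\pi-\mathbf 1/p|\le\sqrt{6\epsilon}$. For small $\epsilon_0$ this forces $\xi>0$, and the numbers $\log\xi_j+b_j$ differ from one another by at most $C\sqrt\epsilon$. Hence $b$ is within $C\sqrt\epsilon$ of the projection of $-\log\xi$ onto $U$. □

**COROLLARY 4.4.** *Let $\epsilon\le\epsilon_0$, $n\ge C_0\log^2(1/\epsilon)$ and $\epsilon^{-C_0}\le K_0\le e^n$. Over the problems in $\mathcal Q_n$ with $K\le K_0$, the largest value of each of $N_{\rm OAM}$, $N_{\rm cut}$ and $N_{\rm sub}$ is*
$$\Theta\left(\left(\frac1{\sqrt\epsilon}\,\min\left\{\log K_0,\ \frac n{\log(1/\epsilon)}\right\}\right)^{p-1}\right),$$
*with constants depending only on $p$.*

*Proof.* The upper bound follows from Theorem 3.2, because $\log K\le n$ and $\lambda\sqrt\epsilon<1$. For the lower bound, apply Theorem 4.3 with $L=C_0^{-1}\min\{\log K_0,n/\lambda\}\ge\lambda$, and recall that $N_{\rm OAM}\ge N_{\rm cut}$. □

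The scope of these results is as follows. The upper bounds do not cover active inequality constraints, such as those in the test problems of [9], and they count the cuts of OAM rather than its vertices. The lower bounds concern certificates of the forms (3.1) and (3.2), so they do not restrict algebraic methods that work directly on the coefficients. We have not determined the exact order for $n<C_0\lambda^2$, nor whether the doubly logarithmic term in (1.2) is needed for very large $K$.

For larger $p$, the authors of [9] called for faster vertex enumeration and faster subproblem solvers. Such improvements reduce the cost of an iteration. Under the assumptions of Corollary 4.4, however, the worst-case number of iterations is already of the smallest order that any outer approximation of $\Xi$ from the box $\Xi_0$ can achieve.
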